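\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Pn}{\hat{\mathbb P}_n}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\title{When Is the Hilbert Norm of the Loss a Convex Regularizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The value of distributionally robust optimization (DRO) over a maximum mean discrepancy ball is at most the empirical risk plus a multiple of the Hilbert norm of the loss, and this norm has been proposed as a regularizer. For least squares, the DRO problem is convex in the model. We ask whether the regularizer is. Among radial kernels that are positive definite in all dimensions, only the Gaussian makes it convex in all dimensions. For every other such kernel, its distance from convexity grows at least exponentially with the dimension. In a fixed dimension $d$, we characterize the radial kernels for which the regularizer is within a constant factor of a convex function. Mat\'ern kernels never qualify, and $(1+|x-x'|^2)^{-\beta}$ qualifies exactly when $\beta\ge d$. Under a growth condition that keeps the regularizer finite, every failure of convexity makes regularized regression over linear model classes NP-hard. When our criterion fails, it is NP-hard to approximate within any constant.
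\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) trains a model $f$ against the worst distribution near the sample $\Pn$. \citet{SJ} measured nearness by the maximum mean discrepancy (MMD) of a kernel $k$, and proved
\begin{equation}\label{eq:dro}
\sup_{\QQ:\,d_{\mathrm{MMD}}(\QQ,\Pn)\le\epsilon}\E_\QQ[\ell_f]\;\le\;\E_{\Pn}[\ell_f]+\epsilon\norm{\ell_f}_k ,
\end{equation}
where $\norm\cdot_k$ is the norm of the reproducing kernel Hilbert space (RKHS) of $k$. The right hand side has no adversary, and for $\epsilon$ of order $n^{-1/2}$ it bounds the population risk with high probability. They developed this idea for the Gaussian kernel and the loss $\ell_f=(f-h)^2$, where $h$ is the target function. It led them to replace the ridge penalty by $\norm{f^2}_k$.

Removing the adversary has a possible cost. The left hand side of \eqref{eq:dro} is a supremum of convex functions of $f$, so it is convex for every kernel. Nothing similar is evident for the right hand side, because a Hilbert norm is not monotone in the values of a function. Averaging two models can make the loss smaller and at the same time much rougher.

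In this paper, we ask for which kernels the penalty
\[
\Omega(u)=\norm{u^2}_k
\]
is convex, and what is lost when it is not. The Gaussian kernel turns out to be exceptional. For Mat\'ern kernels, the passage from left to right in \eqref{eq:dro} turns a convex problem into one that is NP-hard even to approximate. Our contributions are:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item We prove that the Gaussian is the only radial kernel whose penalty is convex in every dimension (Theorem~\ref{thm:rigid}).
\item In each fixed dimension, we give a necessary and sufficient spectral condition for the penalty to be convex up to a constant factor (Theorem~\ref{thm:char}).
\item We show that under this condition $\norm{f^2}_k$ alone controls generalization at rate $n^{-1/2}$, and that for rough Mat\'ern kernels it does not (Section~\ref{sec:gen}).
\item We prove that any nonconvexity of the penalty implies hardness of approximation, and that failure of the spectral condition implies hardness for every constant factor (Theorem~\ref{thm:hard}).
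\end{enumerate}

\section{Background and Related Work}

Let $k_\sigma(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$ on $\R^d$, with real RKHS $\Hs_\sigma$ and norm $\norm\cdot_\sigma$. We fix $\sigma$ and take models and targets from $\Hs_\sigma$. The MMD kernel $k$ is a separate choice. We write $R_\QQ(f)=\E_\QQ[(f-h)^2]$, and $a\asymp b$ if $a/b$ lies between two positive constants.

\begin{fact}[{\citealp{SJ}, Lemma 3.1, Corollary 3.2 and Theorem 4.1}]\label{fact:sj}
Let $k(x,x)\le1$ and $\epsilon_n=(2+\sqrt{2\log(1/\delta)})/\sqrt n$. With probability $1-\delta$, every $f$ satisfies $R_\PP(f)\le R_{\Pn}(f)+\epsilon_n\Omega(f-h)$. Moreover, $\norm{uv}_{\sigma/\sqrt2}\le\norm u_\sigma\norm v_\sigma$ for all $u,v\in\Hs_\sigma$.
\end{fact}

Since $k_{\sigma/\sqrt2}=k_\sigma^2$, the last inequality is an instance of the product theorem of \citet{Aron}, which holds for all kernels. So the product bound does not single out the Gaussian.

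\paragraph{Radial kernels.} In this paper, a \emph{radial kernel with weight $m$} is one of the form
\[
k(x,x')=(2\pi)^{-d}\int\frac{e^{i\xi\cdot(x-x')}}{m(|\xi|)}\,d\xi,
\qquad\text{so that}\qquad
\norm g_k^2=(2\pi)^{-d}\int|\hat g(\xi)|^2m(|\xi|)\,d\xi .
\]
Here $m:[0,\infty)\to[0,\infty)$ is continuous and positive on $(0,\infty)$, and $1/m(|\xi|)$ is integrable. Functions outside the RKHS have norm $\infty$. We call a real function \emph{band-limited} if its Fourier transform is smooth and compactly supported. Such functions lie in $\Hs_\sigma$ and have finite penalty.

\begin{fact}[\citealp{Schoen}]\label{fact:mix}
Suppose a continuous function of $|x-x'|$ equals $1$ at zero, vanishes at infinity, and is positive definite on every $\R^d$. Then it equals $\int k_\tau\,d\mu(\tau)$ for a probability measure $\mu$ on $(0,\infty)$.
\end{fact}

On $\R^d$, such a \emph{scale mixture} is radial, with the increasing weight $m_d$ given by
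\begin{equation}\label{eq:md}
1/m_d(r)=\int(2\pi\tau^2)^{d/2}e^{-\tau^2r^2/2}\,d\mu(\tau).
\end{equation}

\begin{definition}
Let $\Gamma$ be the largest convex function below $\Omega:\Hs_\sigma\to[0,\infty]$. The \emph{distortion} $\kappa$ is the least constant with $\Omega\le\kappa\Gamma$, or $\infty$ if there is none.
\end{definition}

Thus $\kappa=1$ exactly when $\Omega$ is convex. Our lower bounds on $\kappa$ use only band-limited functions, so they persist if $\Hs_\sigma$ is replaced by the RKHS of any other radial kernel.

\paragraph{Further related work.} \citet{Zhu} give an exact dual of the left hand side of \eqref{eq:dro}. It penalizes the norm of a majorant of the loss, and is a convex program with infinitely many constraints. \citet{ZL} bound the excess risk of MMD DRO by the Hilbert norm of the optimal loss, and discuss the consequences for the penalized problem. \citet{DBB} extend such bounds to contaminated data. We know of no earlier study of the convexity or complexity of the penalized problem. The nearest analogue is variance regularization, which is nonconvex and for which \citet{ND} use $\chi^2$ DRO as a convex substitute.

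The Gaussian case of our question follows quickly from known facts. The Gaussian RKHS norm is a weighted $L^2$ norm of entire functions \citep{Barg,SHS}. Alternatively, the trace formula of \citet[Proposition 4.1]{SJ} exhibits $\norm{u^2}_{\sigma/\sqrt2}^{1/2}$ as the Schatten $4$-norm of a Hankel operator of the kind studied by \citet{JPR}. Our contribution lies in the converse statements, the characterization, and the hardness. We borrow stability of convexity from \citet{HU}, and the use of spherical caps and random signs as test functions from Fourier restriction theory. Replacing a log-convex weight by a sparse sum of exponentials is also a known device; see \citet{AD}.

\section{Convexity in every dimension}

Our first result identifies the Gaussian among all scale mixtures.

\begin{theorem}\label{thm:rigid}
Let $k=\int k_\tau\,d\mu(\tau)$, and let $\kappa_d$ be its distortion on $\R^d$. If $\mu$ is a point mass, then $\kappa_d=1$ for every $d$. Otherwise, for any $\tau_1\ne\tau_2$ in the support of $\mu$,
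\[
\liminf_{d\to\infty}\ \kappa_d^{2/d}\;\ge\;\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}}\;>\;1 .
\]
\end{theorem}

\subsection{Bounding the distortion}

We need one tool for upper bounds and two for lower bounds. All three apply to any radial kernel, and are proved in Appendix~\ref{app:tools}. For a finite rotation invariant measure $\rho$ on $\R^d$, put $m_\rho(|\xi|)=\int e^{2y\cdot\xi}\,d\rho(y)$. Every $u\in\Hs_\sigma$ extends to an entire function, so we may define
\[
N_\rho(u)=\Big(\iint|u(x+iy)|^4\,dx\,d\rho(y)\Big)^{1/4}.
\]

\begin{proposition}\label{prop:tube}
If $m_\rho\le m\le Cm_\rho$, then $N_\rho^2\le\Omega\le\sqrt C\,N_\rho^2$. In particular, $\kappa\le\sqrt C$.
\end{proposition}

In the other direction, finite distortion forces a Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:cs}
If $\kappa<\infty$, then with $A=4\kappa^2$, all $u,v\in\Hs_\sigma$ of finite penalty satisfy
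\begin{equation}\label{eq:cs}
\norm{uv}_k^2\le A\,\norm{u^2}_k\,\norm{v^2}_k .
\end{equation}
\end{lemma}

This inequality can be tested on pure waves. For a finite sum $p(x)=\sum_\xi c_\xi e^{i\xi\cdot x}$ over distinct frequencies, write $[p]^2=\sum_\xi|c_\xi|^2m(|\xi|)$.

\begin{lemma}\label{lem:waves}
Suppose \eqref{eq:cs} holds for band-limited $u,v$. Then $[pq]^2\le A[p^2][q^2]$ for all real-valued sums $p,q$ of this form. In particular, for all $r_1,r_2\ge0$,
\begin{equation}\label{eq:mid}
m\Big(\frac{r_1+r_2}2\Big)\le A\sqrt{\big(m(r_1)+2m(0)\big)\big(m(r_2)+2m(0)\big)} .
\end{equation}
\end{lemma}

So the weight must be nearly log-convex. In high dimension, two distinct bandwidths are enough to prevent this.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
The weight of $k_\tau$ equals $m_\rho$ for $\rho=(2\pi\tau^2)^{-d/2}\mathcal N(0,\tau^2I/4)$. Proposition~\ref{prop:tube} then gives $\Omega=N_\rho^2$ and $\kappa_d=1$.

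For general $\mu$, rewrite \eqref{eq:md} as
\[
m_d(s\sqrt d)=\Big(\frac e{2\pi}\Big)^{d/2}\frac{s^d}{I_d(s)},
\qquad
I_d(s)=\int\big(\tau s\,e^{(1-\tau^2s^2)/2}\big)^d\,d\mu(\tau).
\]
The function $te^{(1-t^2)/2}$ has maximum $1$, attained at $t=1$. Hence $I_d\le1$, and $I_d(1/\tau_i)^{1/d}\to1$ because $\tau_i$ is in the support of $\mu$. Apply \eqref{eq:mid} with $r_i=\sqrt d/\tau_i$, and use $m_d(0)\le m_d(r_i)$:
\begin{equation}\label{eq:explicit}
12\kappa_d^2\;\ge\;\frac{m_d((r_1+r_2)/2)}{\sqrt{m_d(r_1)m_d(r_2)}}\;\ge\;\Big(\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}}\Big)^d\sqrt{I_d(1/\tau_1)\,I_d(1/\tau_2)} .
\end{equation}
Taking $d$-th roots finishes the proof.
\end{proof}

\subsection{How large must the dimension be?}

The dimension can be modest. For $k=(k_1+k_{10})/2$, both integrals in \eqref{eq:explicit} are at least $1/2$, and the penalty is nonconvex for all $d\ge6$.

However, no single dimension excludes every non-Gaussian mixture. Let $\Phi(t)$ be the mean of $e^{tx_1}$ over the unit sphere of $\R^d$. By standard properties of Bessel functions,
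\begin{equation}\label{eq:phi}
\Phi(t)=\prod_l(1+t^2/j_l^2)\;\asymp\;e^t(1+t)^{-(d-1)/2}\qquad(t\ge0),
\end{equation}
where $j_l$ are the positive zeros of $J_{d/2-1}$. The kernel with weight $\Phi$ has $\kappa=1$ on $\R^d$, by Proposition~\ref{prop:tube} with $\rho$ uniform on the sphere of radius $1/2$. As a function of $t^2$, $1/\Phi$ is the Laplace transform of a sum of independent exponential variables. So this kernel is a multiple of a non-Gaussian scale mixture.

\section{Convexity in a fixed dimension}

We now fix $d$ and determine when the distortion is finite. The sufficient condition of Proposition~\ref{prop:tube} turns out to be necessary, and it can be read off the weight.

\begin{theorem}\label{thm:char}
For a radial kernel on $\R^d$ with weight $m$, the following are equivalent.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] The distortion $\kappa$ is finite.
\item[(b)] For some $A$, inequality \eqref{eq:cs} holds for all band-limited $u,v$.
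\item[(c)] $m(0)>0$, and on some half-line $[r_0,\infty)$ the function
\[
\Psi(r)=\log m(r)+\tfrac{d-1}2\log r
\]
is at bounded distance from a convex function.
\item[(d)] $m\asymp m_\rho$ for some finite rotation invariant measure $\rho$.
\end{enumerate}
When these hold, $m$ grows at least exponentially, so $k$ is real analytic.
\end{theorem}

Two waves, as in \eqref{eq:mid}, cannot detect the term $\frac{d-1}2\log r$. To detect it, we multiply one slow wave by a random sum of many fast waves with nearly equal directions. This gives the first of the two results below, both proved in Appendix~\ref{app:char}.

\begin{proposition}\label{prop:cap}
Condition (b) implies (c), and also that $m(r)\ge ce^{y_0r}$ for some $c,y_0>0$.
\end{proposition}

\begin{lemma}\label{lem:sum}
Let $G$ be continuous and convex on $[r_0,\infty)$, with right derivative at least $y_0>0$. There are at most countably many $y_j\ge y_0$ and $b_j>0$ such that $e^{G(r)}\asymp\sum_{j\ge1}b_je^{y_jr}$ on $[r_0,\infty)$.
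\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Proposition~\ref{prop:tube}, Lemma~\ref{lem:cs} and Proposition~\ref{prop:cap} give (d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) and the growth of $m$.

Assume (c), with convex function $G$, and put $\nu=(d-1)/2$. Since $1/m(|\xi|)$ is integrable, $m$ is unbounded, and hence so is $G$ from above. After increasing $r_0$, Lemma~\ref{lem:sum} therefore applies. Let $\rho$ spread mass $b_jy_j^\nu$ uniformly over the sphere of radius $y_j/2$, for each $j$. For $r\ge r_0$ we have $y_jr\ge y_0r_0>0$, so \eqref{eq:phi} gives
\[
m_\rho(r)=\sum_jb_jy_j^\nu\,\Phi(y_jr)\;\asymp\;r^{-\nu}\sum_jb_je^{y_jr}\;\asymp\;r^{-\nu}e^{G(r)}\;\asymp\;m(r).
\]
The function $m_\rho$ is positive and increasing, so it lies between positive constants on $[0,r_0]$, and $\rho$ is finite. Since $m(0)>0$, $m$ also lies between positive constants there. This proves (d).
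\end{proof}

The theorem leaves open which kernels have $\kappa$ exactly $1$ in a given dimension, and it does not cover nonradial kernels.

\subsection{Implications: standard kernels}

\begin{corollary}\label{cor:kernels}
In every dimension, $\kappa=\infty$ for all Mat\'ern kernels and for $e^{-|x-x'|^\alpha}$ with $0<\alpha<2$. For the inverse multiquadric $(1+|x-x'|^2)^{-\beta}$ on $\R^d$, with $\beta>0$, the distortion is finite if and only if $\beta\ge d$.
\end{corollary}

\begin{proof}
The kernels in the first group are not analytic. The inverse multiquadric has $1/m(r)=c\,r^{\beta-d/2}K_{\beta-d/2}(r)$, with $K$ the modified Bessel function. Since $K_{\beta-d/2}(r)\asymp r^{-1/2}e^{-r}$ for $r\ge1$, we get $\Psi(r)=r+(d-\beta)\log r+O(1)$. If $\beta\ge d$, the main term is convex, and $m(0)>0$ because the kernel is integrable. If $\beta<d$, then $2\Psi(\frac{r_1+r_2}2)-\Psi(r_1)-\Psi(r_2)\to\infty$ as $r_2\to\infty$ with $r_1$ fixed, so (c) fails.
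\end{proof}

\paragraph{Other losses.} A robust loss does not rescue a Mat\'ern kernel. Let $\phi$ be smooth near zero with $\phi(0)=\phi'(0)=0<\phi''(0)$, as is the Huber loss. For band-limited $u$, we have $t^{-2}\phi(tu)\to\frac12\phi''(0)u^2$ in every Sobolev norm as $t\to0$. If $\norm{\phi\circ u}_k$ were within a factor $C$ of a convex function of $u$, we would get $\Omega(\frac{u+v}2)\le\frac C2(\Omega(u)+\Omega(v))$ for band-limited $u,v$. The proof of Lemma~\ref{lem:cs} would then give (b), a contradiction.

\subsection{Implications: generalization}\label{sec:gen}

The experiments of \citet{SJ} penalize $\Omega(f)$ alone, whereas their generalization bound also contains $\norm f_\sigma$. Finite distortion closes this gap.

\begin{corollary}\label{cor:gen}
Let $k(x,x)\le1$, $\kappa<\infty$ and $\Omega(h)<\infty$. With probability $1-\delta$, all $f\in\Hs_\sigma$ of finite penalty satisfy
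\[
R_\PP(f)\le R_{\Pn}(f)+\epsilon_n\Big(\Omega(f)+\Omega(h)+4\kappa\sqrt{\Omega(f)\Omega(h)}\Big).
\]
For a Gaussian kernel, $4\kappa$ can be replaced by $2$.
\end{corollary}

\begin{proof}
Expand $(f-h)^2$ in Fact~\ref{fact:sj} and apply Lemma~\ref{lem:cs}. In the Gaussian case, use instead the triangle inequality for $\Omega^{1/2}=N_\rho$.
\end{proof}

For $k=k_{\sigma/\sqrt2}$, Theorem 4.2 of \citet{SJ} has $\norm f_\sigma\norm h_\sigma$ in place of $\sqrt{\Omega(f)\Omega(h)}$. The new term is never larger, and it can be smaller by any factor. Indeed, $f=N^{-1/4}\sum_{j\le N}k_\sigma(z_j,\cdot)$ has $\Omega(f)\to1$ and $\norm f_\sigma\to N^{1/4}$ as its centers move apart.

When $\kappa=\infty$, the rate $n^{-1/2}$ can be false. The next result covers the Laplace kernel, which has $s=(d+1)/2$, in every dimension $d\ge2$.

\begin{proposition}
Let $m(r)=(1+r^2)^s$ with $d/2<s<d$. Let $\PP$ be uniform on $[0,1]^d$ and $h=k_\sigma(0,\cdot)$. There is $c>0$ such that, with probability tending to one, some $f\in\Hs_\sigma$ with $\Omega(f)\le1$ has $R_\PP(f)-R_{\Pn}(f)\ge c\,n^{-s/(2d)}$.
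\end{proposition}

\begin{proof}
Split the cube into $J^d$ equal open cells, with $J=\lceil(2n)^{1/d}\rceil$. At least half contain no sample point. Place a rescaled copy of a fixed smooth nonnegative bump of height one in each empty cell, and call the sum $b$. The Sobolev norm of $b^2$ of any integer order $j$ is $O(J^j)$, so $\norm{b^2}_k=O(J^s)$ by H\"older's inequality. For a small constant $c_1$, the function $f=-c_1J^{-s/2}b$ has $\norm{f^2}_k\le1/2$ and vanishes on the sample. Hence
\[
R_\PP(f)-R_{\Pn}(f)\ge2\,\E_\PP[|f|h]+\E_\PP[h^2]-\E_{\Pn}[h^2]\ge c_2J^{-s/2}-O_\PP(n^{-1/2}),
\]
and the first term dominates. Finally, the RKHS of $k$ is a Sobolev space in which multiplication is continuous and $\Hs_\sigma$ is dense. So we may replace $f$ by a nearby element of $\Hs_\sigma$.
\end{proof}

\section{Algorithmic implications}\label{sec:hard}

We next show that nonconvexity of the penalty always has a computational cost. Fix $d$, $\epsilon>0$, and a radial kernel with
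\begin{equation}\label{eq:growth}
m(r)\le Ce^{\sigma^2r^2/4}.
\end{equation}
Then $\norm{uv}_k\le C'\norm u_\sigma\norm v_\sigma$ by Fact~\ref{fact:sj}, so $\Omega$ is finite and continuous on $\Hs_\sigma$. By \eqref{eq:md}, condition \eqref{eq:growth} holds for every scale mixture that gives positive mass to $(0,\sigma/\sqrt2]$. This includes all kernels in Corollary~\ref{cor:kernels}.

A \emph{rational expansion} is a finite sum $\sum_ia_ik_\sigma(z_i,\cdot)$ with rational coefficients and centers. We consider the right hand side of \eqref{eq:dro}, and the regularized estimator derived from it:
\[
\text{(P1)}\quad\inf_{f\in V}\ R_{\Pn}(f)+\epsilon\,\Omega(f-h),
\qquad\quad
\text{(P2)}\quad\inf_{f\in V}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\,\Omega(f).
\]
The input consists of rational data and a list of rational expansions spanning the model class $V$. It also includes a rational expansion $h$ for (P1), and a rational $\lambda>0$ for (P2).

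\begin{theorem}\label{thm:hard}
Assume \eqref{eq:growth}. For each of (P1) and (P2):
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $\kappa=1$, the problem is convex.
\item If $1<\kappa<\infty$, its value is within a factor $\kappa$ of the value of a convex relaxation, but is NP-hard to approximate within some constant factor greater than $1$.
\item If $\kappa=\infty$, its value is NP-hard to approximate within every constant factor.
\end{enumerate}
\end{theorem}

The third case applies already to the Laplace kernel on the real line, although the exact DRO problem is convex on the same instances. The theorem concerns model classes given in the input. It makes no claim about (P2) with $V=\Hs_\sigma$.

The reduction has two ingredients, proved in Appendix~\ref{app:hard}. The first turns nonconvexity into a cost that favors binary values. For $u,v\in\Hs_\sigma$, not both zero, put
\[
w_t=tu+(1-t)v,\qquad W_0=\Omega(u)^2+\Omega(v)^2,\qquad W(t)=\frac{\Omega(w_t)^2+\Omega(w_{1-t})^2}{W_0}.
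\]
Then $W(0)=W(1)=1$. Let $B$ be the set of reals at distance at least $1/5$ from $\{0,1\}$, and define the \emph{gap} $\Lambda\ge0$ by $\Lambda^2=\frac{49}{50}\inf_\R W+\frac1{50}\inf_BW$.

\begin{lemma}\label{lem:gadget}
If $\kappa>1$, there are rational expansions $u,v$ with $\Lambda>1$. If $\kappa=\infty$, they can be chosen with $\Lambda$ arbitrarily large.
\end{lemma}

The second ingredient says that distant copies barely interact, however many there are. Let $e_1$ be the first coordinate vector, and let $Tg=g(\cdot-Le_1)$.

\begin{lemma}\label{lem:sep}
Let $E$ be the span of finitely many functions $k_\sigma(z_a,\cdot)$, and let $\eta>0$. For all large $L$ the following holds. For every $N$ and all $g_1,\dots,g_N\in E$, the function $U=\sum_jT^jg_j$ and the number $S=(\sum_j\Omega(g_j)^2)^{1/2}$ satisfy
\[
|\Omega(U)-S|\le\eta S\qquad\text{and}\qquad (T^iU)(0)^2\le\eta\,2^{-i}S\quad(i=0,1,2,\dots).
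\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Replacing $\Omega$ by $\Gamma$ gives the convex relaxation. It remains to prove hardness for every factor below the gap $\Lambda$ of a fixed pair $u,v$ from Lemma~\ref{lem:gadget}. Take a small $\eta$ and an integer $L$ from Lemma~\ref{lem:sep}, for a space $E$ containing $u$, $v$ and $g_0=k_\sigma(0,\cdot)$.

By \citet{Has}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses. Given a formula, introduce a real variable $t_i$ for each Boolean variable, and give its two literals the values $t_i$ and $1-t_i$. For each clause, with literal values $l_1,l_2,l_3$, introduce a new real variable $s$ and list the five affine forms
\[
l_1,\quad l_2,\quad l_3,\quad s,\quad s'=l_1+l_2+l_3-1-s .
\]
Let $a_1,\dots,a_N$ be the combined list, and set
\[
U=\sum_{j=1}^N\big(T^{2j-1}w_{a_j}+T^{2j}w_{1-a_j}\big),\qquad\text{so that}\qquad S^2=W_0\sum_{j=1}^NW(a_j).
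\]
If the formula is satisfiable, all forms can be made binary, and then $S=\sqrt{W_0N}$. In the other case, take any real values of the variables and round each $t_i$ to a nearest point of $\{0,1\}$. Suppose none of the five forms of a clause lies in $B$. Rounding them changes $l_1+l_2+l_3-s-s'=1$ by less than one, so the identity survives and the clause is satisfied. Hence at least $N/50$ forms lie in $B$, and $S\ge\Lambda\sqrt{W_0N}$ for all values of the variables.

For (P1), note that $U$ is affine in the variables. So $U=f-h$, where $f$ ranges over a linear space $V$, and both $h$ and a spanning set of $V$ are rational expansions of polynomial size. Use the single sample point $0$. By Lemma~\ref{lem:sep}, the objective lies between $\epsilon(1-\eta)S$ and $(\epsilon+\epsilon\eta+\eta)S$. As $\eta$ is arbitrarily small, the claim follows.

For (P2), let $V$ be the span of the affine family $f_U=g_0+T^NU$. Use the single observation $(x_1,y_1)=(0,1)$ and $\lambda=1/N$. Multiples of the functions $f_U$ are dense in $V$. Optimizing the multiple shows that the reciprocal of the optimal value is
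\[
1+N\sup_U\ f_U(0)^2/\Omega(f_U).
\]
By Lemma~\ref{lem:sep} and translation invariance, $\Omega(f_U)$ is within a factor $1\pm\eta$ of $(S^2+\Omega(g_0)^2)^{1/2}$, and $|f_U(0)-1|\le(2^{-N}S)^{1/2}$. Thus, as $N\to\infty$, the reciprocal is at least $(1-o(1))\sqrt{N/W_0}/(1+\eta)$ for satisfiable formulas. In the other case it is at most $(1+o(1))\sqrt{N/W_0}/((1-\eta)\Lambda)$. The claim follows again.
\end{proof}

\appendix

\section{Proofs of the distortion bounds}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
For $u\in\Hs_\sigma$, the function $\hat u(\xi)e^{c|\xi|}$ lies in $L^1\cap L^2$ for every $c$. So $u$ extends to an entire function, and $u(\cdot+iy)$ has Fourier transform $\hat u(\xi)e^{-y\cdot\xi}$. By the convolution theorem, its square has Fourier transform $\widehat{u^2}(\xi)e^{-y\cdot\xi}$. Plancherel's theorem, Tonelli's theorem and the symmetry of $\rho$ give
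\[
N_\rho(u)^4=(2\pi)^{-d}\int|\widehat{u^2}(\xi)|^2\,m_\rho(|\xi|)\,d\xi .
\]
Both inequalities follow. The extension is linear in $u$, so $N_\rho$ satisfies the triangle inequality and $N_\rho^2$ is convex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cs}]
We may assume $u,v\ne0$ and scale so that $\Omega(u)=\Omega(v)=\Omega(-v)=1$. Then $\Omega(\frac{u\pm v}2)\le\kappa\Gamma(\frac{u\pm v}2)\le\kappa$. Since $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$, we get $\norm{uv}_k\le2\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:waves}]
Fix a band-limited $b$ with $\int b^4=1$, and let $b_R=b(\cdot/R)$. Let $P$ be a finite sum of waves. For large $R$, the Fourier transform of $Pb_R^2$ consists of disjoint bumps that shrink to the frequencies of $P$. By continuity of $m$, we have $R^{-d}\norm{Pb_R^2}_k^2\to[P]^2$. Applying \eqref{eq:cs} to $u=pb_R$ and $v=qb_R$ gives the first claim.

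For $r_1,r_2>0$, take $p=\cos(r_1x_1/2)$ and $q=\cos(r_2x_1/2)$. Then $[p^2]^2=(m(r_1)+2m(0))/8$, and similarly for $q$, while $[pq]^2\ge m(\frac{r_1+r_2}2)/8$. This gives \eqref{eq:mid}, which extends to $r_i=0$ by continuity.
\end{proof}

\section{Proofs for the characterization}\label{app:char}

We first record a version of the theorem of \citet{HU}.

\begin{lemma}\label{lem:hu}
Let $F$ be continuous on an interval, with $F(\frac{a+b}2)\le\frac12(F(a)+F(b))+C$ for all $a,b$. Then its convex envelope lies between $F-2C$ and $F$.
\end{lemma}

\begin{proof}
On $[a,b]$, let $M$ be the largest excess of $F$ over its chord. A point attaining $M$ is the midpoint of a subinterval with one end at $a$ or $b$. Hence $M\le M/2+C$, that is, $M\le2C$. In one dimension, the convex envelope at a point is the infimum of the chords spanning that point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
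Constants below depend only on $d$, $m$ and $A$.

\emph{Step 1: the weight is nearly log-convex.} If $m(0)=0$, then \eqref{eq:mid} with $r_1=0$ forces $m\equiv0$. So $m(0)>0$. By \eqref{eq:mid}, the function $\tilde m=m+2m(0)$ satisfies
\[
\tilde m\Big(\frac{r_1+r_2}2\Big)\le(A+1)\sqrt{\tilde m(r_1)\tilde m(r_2)} .
\]
Lemma~\ref{lem:hu} gives a convex $\psi$ with $\tilde m\asymp e^\psi$. Since $1/m(|\xi|)$ is integrable, $\psi$ is unbounded above. So its right derivative $\psi'$ is at least some $y_0>0$ on a half-line $[r_0,\infty)$, and we may take $y_0r_0\ge4$. It follows that $m(r)\to\infty$. As $m$ is positive and continuous, we conclude that
\begin{equation}\label{eq:reg}
m\asymp e^\psi,\qquad m(r)\ge ce^{y_0r},\qquad m(s)\le Cm(t)\ \text{ whenever }s\le t .
\end{equation}

\emph{Step 2: the test functions.} Let $\nu=(d-1)/2$, let $r_0\le r_1\le r_2$, and put $r=(r_1+r_2)/2$. We claim that
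\begin{equation}\label{eq:claim}
(r_2/r_1)^\nu\,m(r)^2\le C\,m(r_1)\,m(r_2).
\end{equation}
Since $r^2/(r_1r_2)\le r_2/r_1$, this bounds $2\Psi(r)-\Psi(r_1)-\Psi(r_2)$ from above, and Lemma~\ref{lem:hu} then gives (c). If $d=1$ or $r_2\le2r_1$, the claim follows from the convexity of $\psi$. Assume otherwise, and put
\[
y=\psi'(r),\qquad\Delta_1=(yr_1)^{-1/2}\le\tfrac12,\qquad\Delta_2=(yr_2)^{-1/2}.
\]
Fix a unit vector $\theta$. Among the unit vectors within distance $\Delta_1$ of $\theta$, choose a maximal $\Delta_2$-separated set $\theta_1,\dots,\theta_N$. Comparing surface areas gives $N\ge c(\Delta_1/\Delta_2)^{d-1}=c(r_2/r_1)^\nu$. With independent uniform signs $\zeta_j$, define
\[
p=\cos(r_1\theta\cdot x/2),\qquad q_j=\cos(r_2\theta_j\cdot x/2),\qquad q=\sum_j\zeta_jq_j .
\]

\emph{Step 3: the product is large.} The function $pq_j$ has coefficient $1/4$ at the frequencies $\pm(r_1\theta+r_2\theta_j)/2$. Their squared length is
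\[
r^2-\frac{r_1r_2}4|\theta-\theta_j|^2\;\ge\;r^2-\frac{r_2}{4y}\;\ge\;r^2-\frac r{2y}.
\]
So their length $s$ is at least $r-1/(2y)$, and $\psi(s)\ge\psi(r)+y(s-r)\ge\psi(r)-1/2$. Therefore
\[
\E\,[pq]^2=\sum_j[pq_j]^2\ge cN\,m(r).
\]

\emph{Step 4: the squares are small.} By \eqref{eq:reg}, $[p^2]^2\le Cm(r_1)$. Expanding $q^2$ and averaging over the signs gives
\begin{align*}
\E\,[q^2]^2&=\Big[\sum_jq_j^2\Big]^2+4\sum_{i<j}[q_iq_j]^2\\
&=\frac{N^2m(0)}4+\frac{Nm(r_2)}8+\frac12\sum_{i<j}\Big(m\big(\tfrac{r_2}2|\theta_i+\theta_j|\big)+m\big(\tfrac{r_2}2|\theta_i-\theta_j|\big)\Big).
\end{align*}
Let $s_{ij}=r_2(1-|\theta_i-\theta_j|^2/8)$. Since $|\theta_i-\theta_j|\le1$, both numbers $\frac{r_2}2|\theta_i\pm\theta_j|$ are at most $s_{ij}$. So \eqref{eq:reg} gives $\E\,[q^2]^2\le C\sum_{i,j}m(s_{ij})$. Moreover $s_{ij}\ge7r_2/8\ge r$, so $\psi'\ge y$ on $[s_{ij},r_2]$, and
\[
\psi(s_{ij})\le\psi(r_2)-y(r_2-s_{ij})=\psi(r_2)-\frac{|\theta_i-\theta_j|^2}{8\Delta_2^2}.
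\]
The points $\theta_j/\Delta_2$ are $1$-separated in $\R^d$, so $\sum_je^{-|\theta_i-\theta_j|^2/(8\Delta_2^2)}\le C$ for each $i$. Hence $\E\,[q^2]^2\le CNm(r_2)$.

Lemma~\ref{lem:waves} and Jensen's inequality now give
\[
cN\,m(r)\le A\,[p^2]\,\big(\E\,[q^2]^2\big)^{1/2}\le C\sqrt{N\,m(r_1)\,m(r_2)} .
\]
Squaring and using the lower bound on $N$ proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Start with $s_1=r_0$. Given $s_j$, choose $s_{j+1}>s_j$ so that the largest excess of the chord over $G$ on $[s_j,s_{j+1}]$ is exactly $1$. Let $t_j$ be a point attaining this excess, and let $l_j$ be the chord, extended to an affine function. If no such $s_{j+1}$ exists, the chords starting at $s_j$ converge to an affine $l_j$ with $G\le l_j\le G+1$ on $[s_j,\infty)$. In that case we set $s_{j+1}=\infty$ and stop. If we never stop, then $s_j\to\infty$ by uniform continuity of $G$ on compact intervals.

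The slopes of the $l_j$ are nondecreasing in $j$ and at least $y_0$. We have $G\le l_j\le G+1$ between $s_j$ and $s_{j+1}$, and $l_j\le G$ elsewhere. At $t_j$, both neighboring lines are therefore at most $l_j-1$. By the ordering of the slopes, $l_{j+1}\le l_j-1$ to the left of $t_j$, and $l_{j-1}\le l_j-1$ to its right. So if $s_i\le r<s_{i+1}$, the numbers $e^{l_j(r)}$ decay geometrically as $j$ increases from $i+1$ or decreases from $i-1$. This gives
\[
e^{G(r)}\le\sum_je^{l_j(r)}\le\Big(1+\frac2{1-e^{-1}}\Big)e^{G(r)+1}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Suppose $\kappa>1$. Then $\Omega^2$ is not convex. Otherwise the set $\{\Omega\le1\}$ would be convex, hence so would its gauge $\Omega^{1/2}$, and hence so would $\Omega$. Thus on some line, $\Omega^2$ is a nonconvex quartic polynomial $Q$ with positive leading coefficient. Shift the parameter to remove the cubic term. The quadratic coefficient is then negative, so we can complete the square. After another affine change of parameter,
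\[
Q(t)=a\,t^2(1-t)^2+(\text{an affine function of }t),\qquad a>0 .
\]
Let $v$ and $u$ be the points of the line at $t=0$ and $t=1$. Then $W(t)=1+2at^2(1-t)^2/W_0$, so $\Lambda>1$. The coefficients of the quartic $W$ depend continuously on $(u,v)$, and $W(t)\ge c(1+t^4)$. A small perturbation of $(u,v)$ therefore multiplies $W$ by a factor uniformly close to $1$. Rational expansions are dense in $\Hs_\sigma$, which proves the first claim.

Suppose $\kappa=\infty$ and let $M>1$. By Theorem~\ref{thm:char}, inequality \eqref{eq:cs} fails for every $A$. By scaling and density, there are rational expansions with $\Omega(u),\Omega(v)\le1$ and $\norm{uv}_k\ge M$. Expanding $w_t^2$ gives
\[
\Omega(w_t)\ge2M|t(1-t)|-t^2-(1-t)^2\ge2(M-1)|t(1-t)|-1 .
\]
On $B$ we have $|t(1-t)|\ge4/25$. Since $W_0\le2$, it follows that $\Lambda\to\infty$ as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
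All limits are as $L\to\infty$, and are uniform in $N$ and in the functions summed. Let $\gamma=k_{\sigma/\sqrt2}(0,\cdot)$, and let $F$ be the span of finitely many fixed translates of $\gamma$. We first show that
\begin{equation}\label{eq:riesz}
\Big\lVert\sum_jT^jf_j\Big\rVert_k^2=(1+o(1))\sum_j\norm{f_j}_k^2\qquad(f_j\in F).
\end{equation}
Take a basis $(\phi_a)$ of $F$ that is orthonormal for $\norm\cdot_k$. Write $f_j=\sum_ac_{ja}\phi_a$ and $P_a(t)=\sum_jc_{ja}e^{-ijt}$. Let $\omega_{ab}(\xi_1)$ be the integral of $(2\pi)^{-d}\hat\phi_a(\xi)\overline{\hat\phi_b(\xi)}\,m(|\xi|)$ over $\xi_2,\dots,\xi_d$. By \eqref{eq:growth}, $\omega_{ab}$ is continuous with Gaussian decay, and its integral is $\delta_{ab}$. The left hand side of \eqref{eq:riesz} equals
\[
\sum_{a,b}\frac1{2\pi}\int_0^{2\pi}P_a(t)\overline{P_b(t)}\;\Big\{\frac{2\pi}L\sum_{l\in\mathbb Z}\omega_{ab}\Big(\frac{t+2\pi l}L\Big)\Big\}\,dt .
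\]
The Riemann sums in braces tend to $\delta_{ab}$ uniformly in $t$, so Parseval's identity gives \eqref{eq:riesz}.

Now expand
\[
U^2=\sum_jT^j(g_j^2)+2\sum_{l\ge1}\sum_jT^j\big(g_j\,T^lg_{j+l}\big),
\]
and recall that $k_\sigma(z,\cdot)k_\sigma(z',\cdot)=e^{-|z-z'|^2/(4\sigma^2)}\gamma(\cdot-\frac{z+z'}2)$. All the $g_j^2$ thus lie in one fixed space $F$. By \eqref{eq:riesz}, the first sum has norm $(1+o(1))S$.

For the second sum, write $g_j=\sum_a\alpha_{ja}k_\sigma(z_a,\cdot)$ with distinct $z_a$. By homogeneity and compactness, $\alpha_{ja}^2\le C\Omega(g_j)$. For fixed $a,b,l$, the corresponding part of the second sum is a translate of
\[
2e^{-|z_a-z_b-lLe_1|^2/(4\sigma^2)}\sum_j\alpha_{ja}\,\alpha_{j+l,b}\,T^j\gamma .
\]
By \eqref{eq:riesz} and the Cauchy--Schwarz inequality, its norm is at most $Ce^{-cl^2L^2}S$. Summing over $a,b,l$ gives $o(1)S$, which proves the first claim. The second follows from $|(T^iU)(0)|\le CS^{1/2}\sum_{j>i}e^{-cj^2L^2}$.
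\end{proof}

\end{document}
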